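\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{^\top}
\newcommand{\im}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sign}{\operatorname{sign}}

\title{The Price of Modularity in Adaptive\\ Safety-Critical Control of Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to plant-dependent constants, which safety guarantees an adaptive controller can give when the size of the uncertainty is unknown, and how they depend on the convergence time of the estimator. The plant is a stabilizable and detectable multivariable linear system whose state is measured exactly and starts on a planned trajectory. It is perturbed by $p$ constant parameters through a bounded regressor that is measured but cannot be predicted. A specification assigns to each parameter magnitude a bound on the input and a bound on the output deviation, the latter being an input-to-state safety margin. We give explicit conditions on the specification that are necessary for every deterministic causal controller and are also sufficient. They attach a cost to each amplitude scale. A controller that knows the magnitude pays for one scale. For $p\geq2$, a modular controller also pays for every scale at which it must react before the estimator has halved its error, whereas a controller that works directly with the regressor pays for only the $p$ most expensive of these. Under a hard actuator limit, the resulting loss is at most polylogarithmic in the convergence time, and it is unbounded exactly when a dominant zero lies on the imaginary axis. Under a fixed safety margin, with a dominant zero at infinity, no positive convergence time lets a modular controller match the order of effort of a non-modular one over all magnitudes.
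\end{abstract}

\section{Introduction}
An adaptive controller has to act on a plant before it has finished learning it. \emph{Modular} designs \cite{KKK,KK96} divide this task in two: an estimator is chosen freely from a broad class, and the controller treats the remaining estimation error as a disturbance. \emph{Integrated} designs, such as Lyapunov-based adaptive laws \cite{KKK} and regulation-triggered least squares \cite{BaLSI}, let the controller work directly with the regression data. The appeal of the first approach is that the estimator can be replaced without revisiting the analysis of the controller.

The same division appears in safety-critical control based on control barrier functions (CBFs) \cite{Ames17}. Adaptive CBFs prescribe the update law \cite{Taylor20,Lopez21}, and robust CBFs need a bound on the uncertainty \cite{Jankovic18}. Cohen and Belta \cite{CB} removed both requirements by using input-to-state safety (ISSf) \cite{Kolathaya19,Alan22}, under which the safe set is inflated by an amount that grows with the estimation error. They noted that reducing the inflation may exceed the actuator limits, saw in simulation that a faster estimator can serve instead, and left the relation between convergence and safety open. Subsequent work has extended modular safety to strict-feedback systems, with violations that shrink as the gains grow \cite{Lyu25}. Other recent designs use high order tuners \cite{Mirtaba26} or combine backup CBFs with certified estimation errors \cite{Das26}.

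These are sufficient conditions for particular designs, and they leave three questions unanswered: 1) how small can the inflation be for a given control effort; 2) how much is lost by not knowing the size of the uncertainty, and how much of this does a fast estimator recover; 3) does modularity itself cost anything? Known performance limits address other questions. Almost disturbance decoupling \cite{Willems81} decides whether a disturbance gain can be made arbitrarily small when effort is free. Cheap control \cite{Seron99} quantifies the effect of unstable zeros on quadratic costs. Recent lower bounds concern the regret of safe learning \cite{Saligrama26} and the minimax value of a scalar adaptive problem \cite{Ho26}. The objective of this paper is to answer all three questions for linear plants with an unpredictable regressor. To our knowledge, the achievable pairs of nonlinear safety and effort gains have not been characterized before, even without an estimator.

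We make three contributions. First, we prove a lower bound that holds for all deterministic causal controllers (Theorem~\ref{thm:nec}). Each amplitude scale has a reaction time and a cost, and the costs of different scales \emph{add up} when their reaction times are shorter than the learning time $T$ of the estimator. At most $N$ costs add up, where $N=p$ for integrated controllers and $N=\infty$ for modular ones with $p\geq2$. Second, we construct controllers that attain this bound up to a constant depending only on the plant (Theorem~\ref{thm:suf}). Neither matching nor minimum phase conditions are needed. Third, we evaluate the result in the two cases of most practical interest. Under a hard actuator limit, serving $J+1$ dyadic scales at once multiplies the best known-bound inflation by a factor of order
\[
\min\{N,\;J+1,\;\log(2+T)\}^{\kappa}
\]
if a dominant zero lies on the imaginary axis, and by a bounded factor otherwise (Theorem~\ref{thm:act}). Here $\kappa$ is a rational number determined by the plant. Under a fixed safety margin, with a dominant zero at infinity, integrated controllers need of order $p^{1/\kappa}$ times the known-bound effort, while no finite multiple suffices for modular controllers (Theorem~\ref{thm:margin}).

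Several ingredients have precedents. The exponent $\kappa$ is of the type found in Stechkin's approximation of differentiation by bounded operators \cite{Stechkin67}. Adversaries that raise the stakes one scale at a time are standard in online algorithms \cite{ElYaniv01}. The closest precursor of our construction is due to Yu and Ho \cite{YuHo20}, who superpose linear controllers acting on different amplitude ranges of the disturbance. We also use the gain of funnel control \cite{Ilchmann02}, and the fact that an exact least-squares estimate changes at most $p$ times \cite{BaLSI}.

Sec.~\ref{sec:prelim} states the problem. Sec.~\ref{sec:nec} proves the lower bound and Sec.~\ref{sec:suf} constructs matching controllers. Sec.~\ref{sec:price} derives the price of modularity, Sec.~\ref{sec:ex} works through examples, and Sec.~\ref{sec:conc} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
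\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_\infty$ for the essential supremum over $t\geq0$, $e_i$ for coordinate vectors, and $E^+$ for the pseudoinverse of $E$. The function $\log$ has base $2$, and $\log^+=\max\{0,\log\}$. Proper rational functions of $s$ act on signals by causal convolution. Such a function is \emph{stable} if it has no pole with $\re s\geq0$, in which case its $\mathcal{L}_\infty$ gain is finite. The letters $c,C$ denote positive constants that depend only on the plant matrices and may change between occurrences, and $X\asymp Y$ means $cY\leq X\leq CY$. For a finite family of nonnegative numbers, $\Sigma^{(N)}$ denotes the sum of its $N$ largest members, or of all members if there are fewer than $N$.

\subsection{Plant and safety specifications}
We study the plant
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+Ew,\qquad w(t)=\Phi(t)\theta,\qquad y=Hx,\qquad x(0)=0,
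\end{equation}
where $x,u,w,y$ have arbitrary finite dimensions and $\theta\in\R^p$ is constant and unknown. The regressor $\Phi$ is any piecewise continuous matrix signal with $\|\Phi(t)\|\leq1$. It is measured, but its future is unknown.

\begin{assumption}\label{as:plant}
The pair $(A,B)$ is stabilizable, $(H,A)$ is detectable, $E$ has full column rank, and $H(sI-A)^{-1}E\neq0$.
\end{assumption}

Assumption~\ref{as:plant} is in force throughout. One should think of $x$ as the deviation from a trajectory planned for the initial parameter estimate, which has been shifted to zero. Suppose the plan satisfies a constraint $h\geq0$, where $h$ is a $1$-Lipschitz function of the output. Then $\|y\|_\infty\leq\gamma$ keeps the plant in the inflated set $\{h+\gamma\geq0\}$ used in ISSf. We let $\gamma$ and the permitted effort depend on the size of $\theta$.

\begin{definition}
A \emph{specification} consists of \emph{levels} $j\in\J$, where $\J$ is a finite or infinite interval of integers starting at $0$, magnitudes $\delta_j=2^j\delta_0>0$, and positive nondecreasing sequences $\gamma_j$ and $U_j$.
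\end{definition}

Constant $U_j$ describes a hard actuator limit. Constant $\gamma_j$ describes exact safety with a fixed margin.

\subsection{Estimators and controllers}
As in \cite{CB}, the estimate is a signal about which only general properties are known.

\begin{definition}\label{def:T}
A piecewise continuous estimate $\hat\theta$ with $\hat\theta(0)=0$ has \emph{learning time} $T\in(0,\infty]$ if $\|\theta-\hat\theta(t)\|\leq\|\theta\|/2$ for all $t\geq T$. For $T=\infty$ this is no restriction. A \emph{run} is a triple $(\theta,\Phi,\hat\theta)$ in which $\hat\theta$ has learning time $T$.
\end{definition}

The estimators of \cite[Lemma~1]{CB} satisfy $\|\theta-\hat\theta(t)\|\leq\frac{\eta_2}{\eta_1}\|\theta\|e^{-\eta_3(t-T_0)/(2\eta_2)}$, where $T_0$ is the length of a data collection phase. They therefore have learning time $T_0+\frac{2\eta_2}{\eta_3}\ln\frac{2\eta_2}{\eta_1}$.

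\begin{definition}\label{def:ctrl}
A controller is a deterministic causal map that produces a locally bounded measurable input $u$. It is \emph{integrated} if its arguments are $(w,\hat\theta,\Phi)$, and \emph{modular} if they are $(w,\hat\theta,\Phi\hat\theta,\Phi\Phi\T)$. It \emph{meets} a specification \emph{with loss} $\rho\geq1$ if, for every run and every $j\in\J$,
\[
\|\theta\|\leq\delta_j/\rho\quad\Longrightarrow\quad\|y\|_\infty\leq\gamma_j\ \text{ and }\ \|u\|_\infty\leq U_j.
\]
When $\rho=1$ we simply say that it meets the specification.
\end{definition}

A controller may depend on the plant, the specification, $p$, and $T$. Since $x$ is a causal function of $(u,w)$, the definition covers well-posed state feedback with arbitrary memory, time variation, and switching. Access to $w$ only strengthens the lower bound, and our controllers will not measure it. A modular controller sees the estimator's prediction $\Phi\hat\theta$ and the shape $\Phi\Phi\T$ of the uncertainty, but not the regressor itself. These are the two quantities through which the regressor enters the quadratic programs of \cite{CB}. We always assume $p\geq2$ in the modular case, and we set
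\[
N=p\ \text{ for integrated controllers},\qquad N=\infty\ \text{ for modular controllers}.
\]

\begin{problem}
For each class of controllers, determine which specifications can be met, up to a loss that is independent of the specification, of $p$, and of $T$.
\end{problem}

\section{Limits of Adaptive ISSf}\label{sec:nec}
This section identifies the features of the plant that obstruct safety and shows that their effects accumulate across levels. Fix $K$ such that $A_K=A+BK$ is Hurwitz, and write $u=Kx+q$. Each of the two constrained signals $z\in\{y,u\}$ satisfies $z=P_zw+Q_zq$, where
\[
[P_y\ \ Q_y]=H(sI-A_K)^{-1}[E\ \ B],\qquad [P_u\ \ Q_u]=[0\ \ I]+K(sI-A_K)^{-1}[E\ \ B].
\]
The real stable rational functions form a principal ideal domain, so every matrix over them has a Smith form \cite{Vidyasagar85}. For each $z$ we can thus fix real stable matrices $L_1,L_2$ with stable inverses such that $L_1Q_zL_2$ is diagonal, though possibly rectangular. Row $i$ of the transformed system is a scalar \emph{channel}
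\begin{equation}\label{eq:channel}
\eta=a\,w+b\,\nu,\qquad\eta=(L_1z)_i,\quad\nu=(L_2^{-1}q)_i.
\end{equation}
Here $a$ is a strictly proper stable row vector and $b$ is a stable scalar. For a row with no diagonal entry we put $b=0$ and $\nu=0$.

\begin{definition}\label{def:defect}
Consider a channel of $z$ and a point $\zeta$ with $\re\zeta\geq0$ or $\zeta=\infty$. Let $k$ be the least order of vanishing at $\zeta$ among the entries of $a$, and let $r$ be that of $b$, the zero function having order $\infty$. The channel and the point form a \emph{defect} of $z$ if $k<r$. The signal $z$ is \emph{rigid} if it has a defect in the open right half-plane or a defect with $k=0$.
\end{definition}

A defect is thus a zero of the control path that the disturbance path does not fully share. If $z$ is not rigid, then $b=0$ implies $a=0$. In that case there are finitely many defects, each on the imaginary axis or at infinity, and each has $1\leq k<r<\infty$. Since $Q_u(\infty)=I$, only $y$ can have a defect at infinity.

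Write $\beta^y_j=\gamma_j$, $\beta^u_j=U_j$, and $M_j=\max\{\gamma_j,U_j\}$. To each defect of a nonrigid signal $z$ we assign an integer $\ell$, an \emph{authority} $\alpha_j$, and a \emph{capacity} $\Gamma_j$ by
\begin{equation}\label{eq:data}
(\ell,\alpha_j,\Gamma_j)=
\begin{cases}
\big(k,\ \max\{\delta_j,U_j\},\ \gamma_j\big)&\text{if }\zeta=\infty,\\
\big(r-k,\ \beta^z_j,\ M_j\big)&\text{if }\zeta\in\im\R.
\end{cases}
\end{equation}
Its \emph{reaction time} and \emph{cost} at level $j$ are
\begin{equation}\label{eq:cost}
\tau_j=(\delta_j/\alpha_j)^{1/(r-\ell)},\qquad m_j=\delta_j\tau_j^{\ell}=\alpha_j\tau_j^{r}.
\end{equation}
To interpret these quantities, take $\zeta=\infty$. Within a short time $\tau$ the disturbance can move $y$ by about $\delta_j\tau^k$, and the input can move it back by about $U_j\tau^r$. The input catches up at time $\tau_j$, when a margin $m_j$ has been lost. At an imaginary defect of $y$ the roles are exchanged: holding $y$ still forces $u$ to grow, and the growth is stopped by letting $y$ deviate.

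\begin{definition}\label{def:test}
A specification is \emph{$\Lambda$-admissible} if the following hold for every $j\in\J$:
\begin{enumerate}
\item[(A1)] $\delta_j\leq\Lambda M_j$, and $\delta_j\leq\Lambda\beta^z_j$ for each rigid signal $z$;
\item[(A2)] $m_j\leq\Lambda\Gamma_j$ for each defect of a nonrigid signal;
\item[(A3)] $\Sigma^{(N)}\big(m_i: i\leq j,\ \tau_i\leq T\big)\leq\Lambda\Gamma_j$ for each defect of a nonrigid signal.
\end{enumerate}
\end{definition}

Conditions (A1) and (A2) involve one level at a time, so they are all that remains when the magnitude of $\theta$ is known. The estimator and the controller class enter only through (A3). We begin with the necessity of (A1).

\begin{lemma}\label{lem:basic}
Suppose a controller meets the specification. Then (A1) holds with $\Lambda=C$, and $\|x\|_\infty+\|q\|_\infty\leq CM_j$ in every run with $\|\theta\|\leq\delta_j$.
\end{lemma}
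\begin{proof}
Let $e$ be a unit vector and $d$ a piecewise continuous scalar signal with $|d|\leq\delta_j$. The disturbance $w=ed$ occurs in a run with $\theta=\delta_je_1$ and $\Phi=(d/\delta_j)ee_1\T$.

Some entry $\varphi(t)$ of $H\exp(At)E$ is a nonzero analytic function. Let $e$ select its column, and take $d(t)=\delta_j\sign\varphi(1-t)$ on $[0,1]$. Then $\gamma_j\geq\|y(1)\|\geq c\delta_j-CU_j$, so $\delta_j\leq CM_j$. Next choose $L_0$ with $A+L_0H$ Hurwitz. The identity $\dot x=(A+L_0H)x-L_0y+Bu+Ew$ gives the bounds on $x$ and on $q=u-Kx$.

Now let $z$ be rigid. Take a defect that makes it so, and let $e$ select an entry of $a$ of order $k$. For $w=ed$ with $|d|\leq\delta_j$, all signals in \eqref{eq:channel} are bounded and $\|\eta\|_\infty\leq C\beta^z_j$. Their Laplace transforms satisfy $\hat\eta=(ae)\hat d+b\hat\nu$ for $\re s>0$.

If $\re\zeta>0$, take $d\equiv\delta_j$ and differentiate $k$ times at $\zeta$. Because $r>k$, the term $b\hat\nu$ contributes nothing, and
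\[
|(ae)^{(k)}(\zeta)|\,\delta_j/|\zeta|=|\hat\eta^{(k)}(\zeta)|\leq k!\,(\re\zeta)^{-k-1}\|\eta\|_\infty.
\]
Otherwise $k=0$, and $\zeta=\im\omega$ is finite because $a$ is strictly proper. Take $d(t)=\delta_j\cos\omega t$ and let $\epsilon\downarrow0$. Then $\epsilon\hat d(\zeta+\epsilon)$ tends to $\delta_j/2$, or to $\delta_j$ if $\omega=0$. Also $\epsilon|(b\hat\nu)(\zeta+\epsilon)|\leq|b(\zeta+\epsilon)|\,\|\nu\|_\infty\to0$ and $\epsilon|\hat\eta(\zeta+\epsilon)|\leq\|\eta\|_\infty$. In both cases $\delta_j\leq C\beta^z_j$.
\end{proof}

The next lemma shows that replacing the end of a disturbance by a larger one pushes a fixed scalar quantity up by one cost, whatever the controller has done before.

\begin{lemma}\label{lem:push}
Fix a defect of a nonrigid signal, and suppose a controller meets the specification. There are numbers $\varepsilon\in(0,\frac12]$ and $\tau_*\geq0$, a unit vector $e$, and a piecewise constant function $\sigma:\R_{\geq0}\to\{-1,1\}$, all depending only on the plant and the defect, with $\tau_*=0$ if $\zeta=\infty$, such that each run has a continuous real signal $Z$ with the following properties.
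\begin{enumerate}
\item[(a)] If $\|\theta\|\leq\delta_j$, then $\|Z\|_\infty\leq C\Gamma_j$.
\item[(b)] Let $\tau_j\geq\tau_*$ and $t_*\geq\varepsilon\tau_j$. Consider two runs with parameters of norm at most $\delta_j$, disturbances $ed$ and $ed'$, and signals $Z$ and $Z'$. Suppose their disturbances and inputs agree on $[0,t_*-\varepsilon\tau_j)$, and that
\[
|d(t_*-t)|\leq\delta_j/4,\qquad d'(t_*-t)=\sigma(t)\,\delta_j/2\qquad\text{for }0\leq t\leq\varepsilon\tau_j.
\]
Then $Z'(t_*)-Z(t_*)\geq c\,m_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e$ select an entry of $a$ of order $k$. Write $\tau=\varepsilon\tau_j$, and let $\Delta$ denote the difference between the two runs. We will define $Z$ so that, when $w=ed$, it splits as $Z=\varphi*d+Z_1$ with a real analytic kernel $\varphi$ and
\begin{equation}\label{eq:split}
\int_0^\tau|\varphi(t)|\,dt\geq c\,\tau^\ell,\qquad|\Delta Z_1(t_*)|\leq C\alpha_j\tau^r,
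\end{equation}
where $c$ and $C$ do not depend on $\varepsilon$. Take $\sigma=\sign\varphi$, with $\sign0=1$. Then $\varphi(t)\Delta d(t_*-t)\geq|\varphi(t)|\delta_j/4$ on $[0,\tau]$, and \eqref{eq:cost} gives
\[
\Delta Z(t_*)\geq c\,\delta_j\tau^\ell-C\alpha_j\tau^r=(c\,\varepsilon^\ell-C\varepsilon^r)\,m_j.
\]
Since $\ell<r$, a small enough $\varepsilon$ yields (b). It remains to define $Z$ and to verify (a) and \eqref{eq:split}.

\emph{Case $\zeta=\infty$.} Take $Z=\eta$ and $Z_1=b\nu$, and let $\varphi$ be the impulse response of $ae$. Property (a) holds because $L_1$ is stable. We have $\tau\leq\tau_j\leq1$, and $\varphi$ vanishes to order exactly $k-1$ at $t=0$. This gives the first bound in \eqref{eq:split}. The difference $\Delta x$ is zero up to time $t_*-\tau$, so \eqref{eq:plant} gives $\|\Delta x\|\leq C(U_j+\delta_j)$ up to time $t_*$. Hence $\Delta q$ and $\Delta\nu$ vanish before $t_*-\tau$ and are at most $C\alpha_j$ up to $t_*$. The impulse response of $b$ is at most $Ct^{r-1}$ in absolute value on $[0,1]$, which gives the second bound.

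\emph{Case $\zeta=\im\omega$.} Write $ae=(s-\zeta)^k\tilde a$ and $b=(s-\zeta)^r\tilde b$, where $\tilde a,\tilde b$ are stable and strictly proper with complex coefficients and $\tilde a(\zeta)\neq0$. Take $Z=-\re[\tilde b\nu/\tilde a(\zeta)]$. Property (a) follows from the bound on $q$ in Lemma~\ref{lem:basic}. Applying $(s-\zeta)^{-r}$ to \eqref{eq:channel} gives
\[
Z=\re\frac{(s-\zeta)^{-\ell}\,\tilde a\,d}{\tilde a(\zeta)}-\re\frac{(s-\zeta)^{-r}\eta}{\tilde a(\zeta)}\eqqcolon\varphi*d+Z_1.
\]
By partial fractions, $\varphi(t)$ equals $t^{\ell-1}\cos(\omega t)/(\ell-1)!$ plus terms whose absolute integral over $[0,\tau]$ is at most $C(1+\tau^{\ell-1})$. The first bound in \eqref{eq:split} therefore holds for all $\tau$ above a constant $\bar\tau$, and we set $\tau_*=\bar\tau/\varepsilon$. The signal $\Delta\eta$ vanishes before $t_*-\tau$ and is at most $C\beta_j^z=C\alpha_j$. The impulse response of $(s-\zeta)^{-r}$ has modulus $t^{r-1}/(r-1)!$, which gives the second bound.
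\end{proof}

Lemma~\ref{lem:push} can be applied repeatedly for as long as the controller cannot tell that a larger disturbance is coming.

\begin{theorem}\label{thm:nec}
If an integrated or modular controller meets a specification for \eqref{eq:plant}, then the specification is $C$-admissible with the corresponding value of $N$. The constant $C$ depends only on $(A,B,E,H)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:basic} gives (A1). Fix a defect of a nonrigid signal and a level $j$. Let $j_1<\dots<j_n\leq j$ be either a single level, or at most $N$ levels with reaction times at most $T$. Both (A2) and (A3) follow once we show that $\sum_im_{j_i}\leq C\Gamma_j$.

Levels with $\tau_{j_i}<\tau_*$ occur only for imaginary defects. By (A1), their total cost is at most $2\tau_*^\ell\delta_j\leq CM_j=C\Gamma_j$. We discard them and assume that some level remains.

Put $t_*=\varepsilon\max_i\tau_{j_i}$ and $t_i=t_*-\varepsilon\tau_{j_i}$. Starting from $d_0=0$, define
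\[
d_i(t)=\begin{cases}
d_{i-1}(t),&t<t_i,\\
\sigma(t_*-t)\,\delta_{j_i}/2,&t_i\leq t\leq t_*,\\
0,&t>t_*.
\end{cases}
\]
The times $t_i$ need not be ordered. By induction, $|d_{i-1}|\leq\delta_{j_i}/4$ and $|d_i|\leq\delta_{j_i}/2$ everywhere. We realize $w=ed_i$ by a run $(\theta_i,\Phi_i,\hat\theta_i)$ with $\theta_0=0$ and $\|\theta_i\|\leq\delta_{j_i}$. If $T=\infty$, take $\hat\theta_i=0$. Otherwise take
\begin{equation}\label{eq:idle}
\hat\theta_i(t)=\big(1-4^{-\max\{0,\,t-T/2\}/T}\big)\theta_i,
\end{equation}
which has learning time $T$ and vanishes on $[0,T/2]$.

For an integrated controller we have $n\leq p$. Let $\theta_i=\theta_{i-1}+\frac12\delta_{j_i}e_i$ and $\Phi_0=0$. Let $\Phi_i$ equal $\Phi_{i-1}$ before $t_i$, equal $\sigma(t_*-t)ee_i\T$ on $[t_i,t_*]$, and vanish afterwards. Column $i$ of $\Phi_{i-1}$ is zero, so $\Phi_i\theta_i=ed_i$ by induction.

For a modular controller we have $p\geq2$. Let $\theta_i=\frac12\delta_{j_i}e_1$ for $i\geq1$, and
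\[
\Phi_i=e\Big(\psi_ie_1+\sqrt{1-\psi_i^2}\;e_2\Big)\T,\qquad\psi_0=0,\quad\psi_i=2d_i/\delta_{j_i}.
\]
Then $\Phi_i\theta_i=ed_i$, and $\Phi_i\Phi_i\T=ee\T$ for every $i$.

In either class, the controller receives the same signals on $[0,t_i)$ in runs $i-1$ and $i$. Indeed, this interval is empty if $n=1$. If $n>1$, then $t_*\leq T/2$, so both estimates vanish on it. By causality, the two inputs agree there as well. Let $Z^i$ be the signal $Z$ of run $i$. Lemma~\ref{lem:push} gives
\[
c\sum_{i=1}^nm_{j_i}\leq\sum_{i=1}^n\big(Z^i(t_*)-Z^{i-1}(t_*)\big)=Z^n(t_*)-Z^0(t_*)\leq C\Gamma_j.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:rate}
The estimate \eqref{eq:idle} waits and then converges exponentially, so it has the properties required in \cite[Lemma~1]{CB}. The proof uses only the wait. Theorem~\ref{thm:nec} therefore remains true if the estimate is guaranteed to be exact from time $T$ on.
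\end{remark}

\section{Optimal Adaptive ISSf}\label{sec:suf}
We now show that admissibility is also sufficient. The controller first extracts from the state a substitute for $w$ and a level that bounds it.

\begin{lemma}\label{lem:level}
From $x$, its own past input, $\hat\theta(T)$, and in the integrated case $\Phi$, a controller can causally compute a continuous signal $v$ and a piecewise constant level $\lambda(t)$ such that, whenever $\|\theta\|\leq\delta_J/4$ for some $J\in\J$:
\begin{enumerate}
\item[(a)] $w=v+\dot{\tilde\chi}$, where $\tilde\chi(0)=0$ and $\|\tilde\chi\|_\infty\leq\epsilon_0\coloneqq\min\{\gamma_0,U_0\}$;
\item[(b)] $\|v(t)\|\leq\delta_{\lambda(t)}$ and $\lambda(t)\leq J$ for all $t$;
\item[(c)] $\lambda$ is nondecreasing on $[0,T)$, is constant on $[T,\infty)$, and takes at most $N+2$ values.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the observer
\[
\dot\chi=E^+(Ax+Bu)+v,\quad\chi(0)=0,\qquad\tilde\chi=E^+x-\chi,\qquad v=\frac{\delta_0\tilde\chi}{\epsilon_0-\|\tilde\chi\|}.
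\]
Then $\dot{\tilde\chi}=w-v$, so $\|\tilde\chi\|$ cannot increase while $\|v\|\geq\|w\|$. Moreover, $\|v\|$ is an increasing function of $\|\tilde\chi\|$ that diverges at $\epsilon_0$. This proves (a), along with
\begin{equation}\label{eq:v}
\|v(t)\|\leq\operatorname*{ess\,sup}_{[0,t]}\|w\|\leq\|\theta\|.
\end{equation}

Set $\lambda(0)=0$. Before time $T$, an update is triggered whenever $\|v\|$ reaches $\delta_\lambda$. The modular controller then increases $\lambda$ by one. The integrated controller instead computes
\[
\theta_{\rm LS}(t)=W(t)^+\int_0^t\Phi\T E^+\big(dx-(Ax+Bu)\,dt'\big),\qquad W(t)=\int_0^t\Phi\T\Phi\,dt',
\]
and moves to the least level $j$ with $\delta_j>\|\theta_{\rm LS}(t)\|$.

The vector $\theta_{\rm LS}(t)=W(t)^+W(t)\theta$ is the orthogonal projection of $\theta$ onto the range of $W(t)$. Thus $w=\Phi\,\theta_{\rm LS}(t)$ almost everywhere on $[0,t]$, and \eqref{eq:v} gives $\|v(t)\|\leq\|\theta_{\rm LS}(t)\|\leq\|\theta\|$. Each update therefore raises the level. At each update $\|\theta_{\rm LS}\|$ is also strictly larger than at the previous update, or than its initial value $0$, so the rank of $W$ has increased. There are consequently at most $p$ updates. In both classes, $\|v\|\leq\delta_\lambda$ and $\lambda\leq J$ on $[0,T)$.

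If $T<\infty$, fix $\lambda$ from time $T$ on at the least level $j$ with $\delta_j\geq2\|\hat\theta(T)\|$. Definition~\ref{def:T} gives $\|\theta\|\leq2\|\hat\theta(T)\|\leq3\|\theta\|$, so (b) continues to hold.
\end{proof}

Every defect will be reduced to a chain of integrators. Assigning a separate linear controller to each level would make both the costs and the authorities add up, and the second sum is too large for our purpose. We avoid it by transferring the state of each fast controller to a sufficiently slower one when the latter is started.

\begin{lemma}\label{lem:chain}
Let $1\leq\ell<r$, $\omega\in\R$, and $\J'\subseteq\J$. Let $\alpha_j>0$ be nondecreasing, and define $\tau_j,m_j$ by \eqref{eq:cost}. Let $\lambda$ be a bounded level signal that is nondecreasing on $[0,T)$ and constant on $[T,\infty)$, and let $\V$ be the set of its values in $\J'$. Let $v$ be a scalar signal with $|v|\leq\delta_\lambda$ that vanishes when $\lambda\notin\J'$. There is a causal rule that computes a complex signal $g$ from $(v,\lambda)$ such that $f=(s-\im\omega)^{-\ell}v+(s-\im\omega)^{-r}g$ satisfies
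\begin{equation}\label{eq:chain}
\|g\|_\infty\leq C\max_{j\in\V}\alpha_j,\qquad\|f\|_\infty\leq C\Big(\max_{j\in\V}m_j+\sum_{j\in\V,\ \tau_j\leq T}m_j\Big).
\end{equation}
Here $C$ depends only on $r$, and $f=g=0$ if $\V$ is empty.
\end{lemma}
\begin{proof}
Let $S$ be the $r\times r$ matrix with ones on the superdiagonal and zeros elsewhere. Then $f=\xi_1$, where
\begin{equation}\label{eq:xi}
\dot\xi=(\im\omega I+S)\xi+e_\ell v+e_rg,\qquad\xi(0)=0.
\end{equation}
We simulate several copies of \eqref{eq:xi}. At each time $v$ is fed to at most one copy, and $g$ is the sum of their controls. By linearity, $\xi$ will be the sum of their states.

Fix a real row $F$ such that $G=S-e_rF$ is Hurwitz. Choose a real $\Pi\succ0$ and $\mu>0$ with $G\T\Pi+\Pi G\preceq-2\mu\Pi$. Put $|X|_\Pi=(X^*\Pi X)^{1/2}$, and scale $\Pi$ so that $|e_\ell|_\Pi\leq\mu$. Let
\[
D_j=\operatorname{diag}\big(\alpha_j\tau_j^{r-n+1}\big)_{n=1}^r=\operatorname{diag}\big(\delta_j\tau_j^{\ell-n+1}\big)_{n=1}^r.
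\]
A copy is \emph{operated at level $j$} if its control is $-\alpha_jFX$, where $D_jX$ is its state. If its disturbance is $\bar v$, then
\[
\tau_j\dot X=(\im\omega\tau_jI+G)X+e_\ell\bar v/\delta_j,\qquad\tau_j\tfrac{d}{dt}|X|_\Pi\leq-\mu\big(|X|_\Pi-|\bar v|/\delta_j\big).
\]
For $|\bar v|\leq\delta_j$, every ball of radius at least $1$ in this norm is invariant. On such a ball of constant radius, the copy contributes at most $C\alpha_j$ to $|g|$ and at most $Cm_j$ to $|f|$. We use three kinds of copies.

\emph{After time $T$.} If $T<\infty$ and $\lambda(T)\in\J'$, feed $v$ from time $T$ on to a new copy that starts from zero and is operated at level $\lambda(T)$. Its contributions obey \eqref{eq:chain}.

\emph{Slow levels before time $T$.} While $t<T$ and the current level $j\in\J'$ has $\tau_j>T$, feed $v$ to one common copy with zero control. Let $j$ be the highest such level that occurs. Up to time $T$, coordinate $n$ of this copy has modulus at most $\delta_jT^{\ell-n+1}\leq\delta_j\tau_j^{\ell-n+1}$ for $n\leq\ell$, and is zero for $n>\ell$. Its state is therefore $D_jX$ with $|X|_\Pi\leq C$. From time $T$ on, when $j$ is known, operate it at level $j$. Its contributions again obey \eqref{eq:chain}.

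\emph{Fast levels before time $T$.} When $\lambda$ takes a value $j\in\J'$ with $\tau_j\leq T$ before time $T$, create a copy operated at level $j$. Feed it $v$ while $\lambda=j$ and $t<T$. At its creation, delete every existing fast copy whose level $i<j$ satisfies $\tau_i\leq\vartheta\tau_j$, and initialize the new copy at the sum of the deleted states. The constant $\vartheta\in(0,1)$ is chosen next.

We claim that every fast copy satisfies $|X|_\Pi\leq1$. Assume this for the copies that exist when copy $j$ is created. For a deleted copy $i$, put $\bar\alpha=\alpha_i/\alpha_j\leq1$ and $\bar\tau=\tau_i/\tau_j\leq\vartheta$. The entries of $D_j^{-1}D_i$ are at most $\bar\alpha\bar\tau\leq\vartheta$. In addition,
\[
(\bar\alpha\bar\tau)^r\leq\bar\alpha\bar\tau^{\,r-\ell}=\delta_i/\delta_j=2^{i-j}.
\]
The new copy thus starts with $|X|_\Pi\leq C\sum_{n\geq1}\min\{\vartheta,2^{-n/r}\}$, where $C$ depends only on $\Pi$. The right side tends to zero with $\vartheta$. Fixing $\vartheta$ so that it is at most $1$ proves the claim.

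The fast copies consequently contribute at most $C\sum_{j\in\V,\tau_j\leq T}m_j$ to $|f|$. To bound their controls, let $j$ be the level of the newest fast copy. Every other remaining fast copy $i$ has $\tau_i>\vartheta\tau_j$, and hence
\[
\alpha_i=\delta_i\tau_i^{\ell-r}\leq2^{i-j}\vartheta^{\ell-r}\alpha_j.
\]
Summing over $i<j$ bounds the total contribution to $|g|$ by $C\alpha_j$.
\end{proof}

\begin{theorem}\label{thm:suf}
Suppose a specification for \eqref{eq:plant} is $\Lambda$-admissible, with $\Lambda\geq1$, for the value of $N$ of a given controller class. Then a controller of that class meets it with loss $C\Lambda$, where $C$ depends only on $(A,B,E,H)$. The controller measures only $x$, $\hat\theta(T)$, and in the integrated case $\Phi$.
\end{theorem}
\begin{proof}
Apply $u=Kx+q$, with $q$ computed as follows from the signals of Lemma~\ref{lem:level}. If $\lambda$ would leave $\J$, set $q=0$ from then on. Consider a run with $\|\theta\|\leq\delta_J/4$, in which this does not happen.

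\emph{Step 1: splitting the levels.} Let $\J^y=\{j:\gamma_j\leq U_j\}$ and $\J^u=\J\setminus\J^y$. For $z\in\{y,u\}$, let $v^z$ equal $v$ when $\lambda\in\J^z$ and zero otherwise. Let $J_z\leq J$ be the highest value of $\lambda$ in $\J^z$. We will construct $q^z$ causally so that
\begin{equation}\label{eq:goal}
\|P_zv^z+Q_zq^z\|_\infty\leq C\Lambda\beta^z_{J_z},\qquad\|q^z\|_\infty\leq C\Lambda M_{J_z},
\end{equation}
and set $q=q^y+q^u$. If $\lambda$ never enters $\J^z$, the construction gives $v^z=0$ and $q^z=0$.

Let $z'$ be the other constrained signal. By the definition of $\J^z$ we have $M_{J_z}=\beta^{z'}_{J_z}$, and (A1) gives $\|v^z\|_\infty\leq\delta_{J_z}\leq\Lambda M_{J_z}$. So \eqref{eq:goal} also implies $\|P_{z'}v^z+Q_{z'}q^z\|_\infty\leq C\Lambda\beta^{z'}_{J_z}$. Moreover, $P_zw=P_zv+(sP_z)\tilde\chi$, where $sP_z$ is stable and $\|\tilde\chi\|_\infty\leq\beta^z_J$. Adding these contributions gives
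\begin{equation}\label{eq:almost}
\|y\|_\infty\leq C_1\Lambda\gamma_J,\qquad\|u\|_\infty\leq C_1\Lambda U_J,
\end{equation}
with a plant constant $C_1\geq1$.

\emph{Step 2: proof of \eqref{eq:goal}.} If $z$ is rigid, (A1) shows that $q^z=0$ suffices. Otherwise we choose the components $\nu$ of $L_2^{-1}q^z$ one channel at a time. Components that appear in no channel with $b\neq0$ are set to zero. Channels with $b=0$ have $a=0$ and need no control.

If $b\neq0$, the poles of $a/b$ in the closed right half-plane and at infinity are exactly the defects $\zeta$ of the channel, with orders $r_\zeta-k_\zeta$. Put $\pi_\infty=s$, and $\pi_\zeta=(s-\zeta)^{-1}$ for finite $\zeta$. Then
\begin{equation}\label{eq:pf}
a/b=h_*+\sum_\zeta h_\zeta\,\pi_\zeta^{\,r_\zeta-k_\zeta}
\end{equation}
for stable rows $h_*,h_\zeta$ with complex coefficients. To see this, note that $1/(s+1)$ is a local coordinate at each $\zeta$. Let $h_\zeta$ be a polynomial in this coordinate that matches the first $r_\zeta-k_\zeta$ Taylor coefficients of $(a/b)\pi_\zeta^{k_\zeta-r_\zeta}$ at $\zeta$. Each term of the sum then removes one pole of $a/b$ and creates no other unstable pole.

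For each defect, apply Lemma~\ref{lem:chain} to every component of $v^z$, with $\J'=\J^z$ and the data \eqref{eq:data}. Use $\im\omega=\zeta$ for finite $\zeta$ and $\omega=0$ for $\zeta=\infty$. Collect the results in vectors $f_\zeta,g_\zeta$. The set $\V$ has at most $N+2$ elements, all at most $J_z$. Since $\alpha_j$ and $\Gamma_j$ are nondecreasing, (A2) and (A3) give
\[
\|g_\zeta\|_\infty\leq C\alpha_{J_z},\qquad\|f_\zeta\|_\infty\leq C\Lambda\Gamma_{J_z}.
\]
Now set
\[
\nu=\re\Big[-h_*v^z+h_\infty g_\infty-\sum_{\zeta\neq\infty}h_\zeta f_\zeta\Big],
\]
omitting the middle term if there is no defect at infinity. As $a$, $b$, and $v^z$ are real, \eqref{eq:pf} and the definition of $f_\zeta$ yield
\[
av^z+b\nu=\re\Big[h_\infty\,(b\,s^{r_\infty})\,f_\infty-\sum_{\zeta\neq\infty}h_\zeta\,\big(b\,(s-\zeta)^{-r_\zeta}\big)\,g_\zeta\Big].
\]
All filters in the last two formulas are stable. At infinity, where $z=y$, \eqref{eq:data} and (A1) give $\|f_\infty\|_\infty\leq C\Lambda\gamma_{J_z}$ and $\|g_\infty\|_\infty\leq C\Lambda M_{J_z}$. At finite defects, $\|g_\zeta\|_\infty\leq C\beta^z_{J_z}$ and $\|f_\zeta\|_\infty\leq C\Lambda M_{J_z}$. Hence $\|av^z+b\nu\|_\infty\leq C\Lambda\beta^z_{J_z}$ and $\|\nu\|_\infty\leq C\Lambda M_{J_z}$. Applying the stable matrices $L_1^{-1}$ and $L_2$ proves \eqref{eq:goal}.

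\emph{Step 3: rescaling.} Supply this controller with $C_1\Lambda x$ and $C_1\Lambda\hat\theta$, and divide its output by $C_1\Lambda$. By linearity of \eqref{eq:plant}, it then faces a run with parameter $C_1\Lambda\theta$. By \eqref{eq:almost}, the rescaled controller meets the specification with loss $4C_1\Lambda$.
\end{proof}

\begin{remark}
For $T=\infty$, the modular construction needs only a bound on $\|w\|_\infty$. The case $N=T=\infty$ of Theorems~\ref{thm:nec} and~\ref{thm:suf} thus also characterizes the gains achievable against arbitrary bounded disturbances. For finite $T$, the construction reads the estimate only once. Together with Remark~\ref{rem:rate}, this shows that accuracy beyond the first halving of the error does not change the admissibility conditions.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:suf} works trajectory by trajectory. Its bounds therefore hold along any solution for which $\Phi$ is a nonlinear function of the state with $\|\Phi\|\leq1$. It does rely on exact state measurements, through the observer gain and the least-squares step. Theorem~\ref{thm:nec} relies on the regressor being unpredictable, and it bounds the deviation from the plan in all directions. A particular known regressor, or a constraint from which the plant may retreat freely, can permit better guarantees.
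\end{remark}

\section{The Price of Modularity}\label{sec:price}
We now evaluate Definition~\ref{def:test} under a hard actuator limit and under a fixed margin. Two cases are immediate when the actuator is limited and the magnitudes are small. If $y$ is rigid, the inflation is at least $c\delta_j$ by (A1), and $u=Kx$ attains this order at all levels at once. If $y$ has no defects, any positive inflation is attainable by Theorem~\ref{thm:suf}. For the rest of this section, assume that $y$ is not rigid and has at least one defect. Call $k/(r-k)$ the \emph{exponent} of a defect, and let $\kappa$ be the least exponent among the defects of $y$. A defect of $y$ with exponent $\kappa$ is \emph{dominant}.

\begin{theorem}\label{thm:act}
There is $\bar\delta\in(0,1]$, depending only on the plant, such that the following hold for either controller class and every $T\in(0,\infty]$.
\begin{enumerate}
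\item[(a)] For a single level with $\delta_0\leq\bar\delta$ and $U_0=1$, the infimum of the values $\gamma_0$ that can be met is $\asymp\delta_0^{1+\kappa}$.
\item[(b)] For $J\geq0$, let $R^*$ be the infimum of those $R$ for which the specification
\[
\delta_j=2^{j-J}\bar\delta,\qquad\gamma_j=R\,\delta_j^{1+\kappa},\qquad U_j=1,\qquad0\leq j\leq J,
\]
can be met. If some dominant defect lies on the imaginary axis, then
\[
R^*\asymp\min\{N,\ J+1,\ \log(2+T)\}^{\kappa}.
\]
Otherwise $R^*\asymp1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $n=\min\{N,J+1,\log(2+T)\}\geq1$.

\emph{Upper bounds.} Consider first the magnitudes $\delta_j=2^{j-J}\leq1$, with $U_j=1$ and $\gamma_j=R\delta_j^{1+\kappa}$. Take $R=n^\kappa$ if a dominant defect is imaginary, and $R=1$ otherwise. Condition (A1) holds with $\Lambda=1$. A defect of $u$ has $\tau_j\leq1$, so its costs sum to at most $2\leq2M_j$. A defect of $y$ at infinity with exponent $\kappa'\geq\kappa$ has $m_j=\delta_j^{1+\kappa'}$, so $\sum_{i\leq j}m_i\leq2\gamma_j$. An imaginary defect of $y$ with exponent $\kappa'$ has capacity at least $1$, and
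\begin{equation}\label{eq:res}
m_j=R^{-1/\kappa'}\delta_j^{1-\kappa/\kappa'},\qquad\tau_j=(R\delta_j^\kappa)^{-1/k}.
\end{equation}
If $\kappa'>\kappa$, these costs form a geometric series with sum at most $C$. If $\kappa'=\kappa$, each cost is $1/n$, and $\tau_j\leq T$ means $\delta_j\geq1/(nT^{r-k})$. At most $1+\log^+(nT^{r-k})\leq C\log(2+T)$ levels satisfy this, so the sum in (A3) has at most $Cn$ terms.

The specification is therefore $C$-admissible. The same computation shows that a single level with $\delta_0\leq1$ and $R=1$ is $1$-admissible. By Theorem~\ref{thm:suf}, both are met with a loss $\rho\geq1$ that depends only on the plant. Put $\bar\delta=1/\rho$ and divide all magnitudes by $\rho$. This removes the loss and multiplies $R$ by $\rho^{1+\kappa}$, which proves the upper bounds.

\emph{Lower bounds.} Apply Theorem~\ref{thm:nec} to a dominant defect. If it is at infinity, (A2) reads $\delta_0^{1+\kappa}\leq C\gamma_0$. If it is imaginary, (A2) reads $\delta_0(\delta_0/\gamma_0)^{1/\kappa}\leq C\max\{\gamma_0,1\}$. Either inequality gives $\gamma_0\geq c\delta_0^{1+\kappa}$. This proves (a), and it shows that every feasible $R$ in (b) satisfies $R\geq c$.

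Now suppose that a dominant defect is imaginary and that $R$ is feasible. By \eqref{eq:res}, every level has cost $R^{-1/\kappa}$, and $\tau_j\leq T$ means $\delta_j\geq R^{-1/\kappa}T^{k-r}$. Since $R\geq c$, at least $\min\{J+1,\log(2+T)-C\}$ levels satisfy this. At most $1+\log^+R$ levels have $\gamma_j>1$, and all other levels have capacity $1$. Condition (A3) at the highest of these other levels gives
\[
n-C-\log^+R\leq CR^{1/\kappa}.
\]
If there is no such level, then $n\leq J+1\leq1+\log^+R$ and the same inequality holds. Using $R\geq c$ once more, we obtain $n\leq CR^{1/\kappa}$.
\end{proof}

Under an actuator limit, faster convergence can thus improve the optimal margin, but only through a power of $\log T$. The situation is different when the margin is fixed and the effort may grow.

\begin{theorem}\label{thm:margin}
Suppose that some dominant defect lies at infinity, and let $T\in(0,\infty]$. For a single level with $\gamma_0=1$ and $\delta_0$ sufficiently large, the infimum of the values $U_0$ that can be met is $\asymp\delta_0^{1+1/\kappa}$ in either class. For the specification
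\[
\delta_j=2^j,\qquad\gamma_j=1,\qquad U_j=R\,\delta_j^{1+1/\kappa},\qquad j=0,1,2,\dots,
\]
the infimum of the values $R$ that an integrated controller can meet is $\asymp p^{1/\kappa}$. For $p\geq2$, no modular controller meets it for any $R$.
\end{theorem}
\begin{proof}
The dominant defect at infinity has capacity $1$ and costs $m_j=\delta_j\min\{1,(\delta_j/U_j)^\kappa\}$. For a single large level, (A2) therefore forces $U_0\geq c\delta_0^{1+1/\kappa}$. For the infinite specification, $m_j=\min\{\delta_j,R^{-\kappa}\}$ and $\tau_j\to0$. Infinitely many levels thus have $\tau_j\leq T$ and cost $R^{-\kappa}$. Theorem~\ref{thm:nec} gives $NR^{-\kappa}\leq C$. This is impossible for $N=\infty$, and it gives $R\geq cp^{1/\kappa}$ for $N=p$.

Conversely, take $N=p$ and $R=p^{1/\kappa}$. Condition (A1) holds because $U_j\geq\delta_j$. Every defect at infinity has $m_j\leq1/p$. An imaginary defect of $y$ with exponent $\kappa'$ has $m_j=\delta_j^{1+1/\kappa'}\leq\delta_j^{1+1/\kappa}$, and a defect of $u$ has $m_j\leq\delta_j$. For these last two kinds, $\sum_{i\leq j}m_i\leq2U_j$. The specification is $2$-admissible, so it is met with a constant loss $\rho$. Applying the guarantee at level $j+\lceil\log\rho\rceil$ removes the loss and multiplies $R$ by a constant. Likewise, a single level with $\delta_0\geq1$ and $U_0=\delta_0^{1+1/\kappa}$ is $1$-admissible, and designing for $\rho\delta_0$ gives the remaining upper bound.
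\end{proof}

\section{Examples}\label{sec:ex}
The following plants are simple enough for their defects to be found by hand. The first two have the same known-bound performance under an actuator limit, but they benefit differently from a fast estimator.

Consider first the double integrator $\dot x_1=x_2+w$, $\dot x_2=u$, $y=x_1$. With $K=[-1\ \ {-2}]$,
\[
y=\frac{s+2}{(s+1)^2}\,w+\frac{1}{(s+1)^2}\,q.
\]
The only defect of $y$ is at infinity, with $(k,r)=(1,2)$ and $\kappa=1$. Under $|u|\leq1$, Theorem~\ref{thm:act} shows that one modular controller achieves an inflation of order $\delta^2$ over any range of small magnitudes $\delta$, even with an estimator that never converges. Under the margin $|y|\leq1$, Theorem~\ref{thm:margin} shows that an integrated controller can use an effort of order $p\,\delta^2$ at all magnitudes $\delta\geq1$, without any excitation. No modular controller achieves $O(\delta^2)$, however small $T>0$ is.

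Consider next a minimal realization of
\[
y=\frac{s}{(s+1)^3}\,w+\frac{s^2}{(s+1)^3}\,u.
\]
A double zero at the origin arises, for instance, when $u$ is the stroke of a proof-mass actuator. With $K=0$, the only defect is at $\zeta=0$, again with $(k,r)=(1,2)$. Under $|u|\leq1$ the known-bound inflation is again of order $\delta^2$. Over a sufficiently wide range of magnitudes, however, the best modular guarantee of this form is of order $\delta^2\log(2+T)$. The best integrated one is of order $\delta^2\min\{p,\log(2+T)\}$.

Finally, suppose the uncertainty is matched, as in the robot example of \cite{CB}, so that $E=BE_0$ for some matrix $E_0$. Then $P_y=Q_yE_0$ and $y$ has no defects. This property is lost when the actuator has a lag. For one axis with $\ddot y=x_3+w$ and $\dot x_3=-x_3+u$, the only defect of $y$ is at infinity, with $(k,r)=(2,3)$ and $\kappa=2$. A limited actuator gives an optimal inflation of order $\delta^3$. A fixed margin requires an effort of order $\sqrt p\,\delta^{3/2}$ from an integrated controller that keeps the known-bound growth rate, and no modular controller can keep that rate.

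\section{Conclusion}\label{sec:conc}
For linear plants with exact state measurements and an unpredictable regressor, we characterized up to constants the safety and effort guarantees that can hold simultaneously at all magnitudes of the uncertainty. In this setting, convergence affects worst-case safety only through the time at which the estimation error is halved. That time decides which amplitude scales have costs that add up, and the controller class decides how many of them do.

Three questions remain open. We have not determined the sharp constants. Measurement noise would limit both the observer and the least-squares step, and may change the role of $p$. It is also unknown what replaces the imaginary defects for plants with nonlinear zero dynamics.

\end{document}
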